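\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]

\title{\bf Robust Kalman Filtering: A Closed Form for the\\ Backward Recursion of the Least Favorable Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The least favorable model of the minimax Kalman filter with a Kullback-Leibler tolerance is generated by a Riccati-like backward recursion. Zorzi and Levy showed that, with the filter in steady state, this recursion converges for small tolerances. We give a shorter proof, based on a substitution which makes the recursion linear. It applies to every tolerance for which the filter itself converges. If the tolerance is also below an explicit threshold, the limit is stabilizing, and the time-varying recursion approaches the same limit away from the ends of the horizon.
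\end{abstract}

\section{Introduction}

A Kalman filter can lose much of its accuracy when the data do not follow the model used in its design. A robust filter guards against this loss by treating the model as uncertain.

In the approach of Levy and Nikoukhah \cite{LN}, an adversary may alter each transition of the nominal model within a given Kullback-Leibler tolerance, and the filter minimizes the worst mean-square error. The result is a filter of risk-sensitive type \cite{Whi,HS} whose risk parameter varies in time. It converges when the tolerance is small \cite{ZL15,Zor}.

The adversary's choice, called the least favorable model, is a benchmark on which other filters can be tested. It is computed by a forward sweep of the filter followed by a backward Riccati-like recursion \cite{LN}, and similar constructions exist for degenerate densities and for smoothing \cite{YZ1,YZ2}. The backward recursion inverts a difference of positive definite matrices, so it is not even evident that it can be continued indefinitely. Zorzi and Levy \cite{ZL18} showed that, for steady-state coefficients and small tolerance, it converges to a stabilizing solution of its algebraic equation. Their proof is the only one we know of. It establishes that the Riccati map is monotone, builds an invariant set from a scaled Lyapunov equation, and perturbs around zero tolerance under a continuity assumption on the steady-state filter.

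Our starting point is that the forward sweep has already done this work. The inverse of its covariance matrix is, at least formally, a particular solution of the backward recursion, and a Riccati equation with a known solution can be made linear. For steady-state coefficients this gives
\[
X_{T-k}^{-1}=P+\Big(\sum_{j=0}^{k}(\Phi^\top)^jQ\,\Phi^j\Big)^{-1},
\]
where $X_t$ is the backward iterate, and $P>0$, $Q>0$ and $\Phi$ are read off the filter. The sum increases with $k$, so $X_{T-k}$ converges. This argument needs no invariant set, no perturbation and no continuity assumption, and it holds whenever the filter converges. When $\Phi$ is stable, which we verify below an explicit tolerance, the closed-loop matrix is similar to $\Phi$ and so the limit is stabilizing.

Linearizing a Riccati equation by means of a particular solution is a classical device. See \cite{BBH} for matrix solution formulas of this kind, and \cite{DH} for a duality between discrete-time Riccati equations which also leads to a Lyapunov equation. Up to a sign, the algebra below is that which links the Rauch-Tung-Striebel and two-filter forms of the smoothing covariance \cite{RTS,FP}. Our contribution is to apply it to the least favorable model.

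Section \ref{sec:robfil} recalls the filter and its least favorable model. Section \ref{sec:conv} contains the proofs, and Section \ref{sec:perf} draws the consequence for the performance of other filters. Section \ref{sec:ex} shows by an example that convergence of the filter does not by itself make the limit stabilizing. Section \ref{sec:conc} concludes.

We write $\sigma(M)$ for the spectral radius of $M$ and call $M$ stable if $\sigma(M)<1$. Inequalities between symmetric matrices refer to the positive semi-definite order, and $X>0$ means that $X$ is positive definite.

\section{Robust Kalman filtering}
\label{sec:robfil}

We keep the setting of \cite{ZL18}. The nominal model is
\begin{equation}\label{model}
x_{t+1}=Ax_t+Bv_t,\qquad y_t=Cx_t+Dv_t,
\end{equation}
with $x_t\in\mathbb R^n$. The noise $v_t$ is white and Gaussian with unit covariance, and is independent of $x_0\sim\mathcal N(0,P_0)$, $P_0>0$. The pair $(A,C)$ is observable, $[\,B^\top\ D^\top]^\top$ is square and invertible, and $BD^\top=0$. In particular $BB^\top>0$ and $DD^\top>0$.

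For a tolerance $c>0$, the minimax filter of \cite{LN} starts from $\hat x_0=0$, $V_0=P_0$ and is given by
\begin{align}
G_t&=AV_tC^\top(CV_tC^\top+DD^\top)^{-1}\nonumber\\
\hat x_{t+1}&=A\hat x_t+G_t(y_t-C\hat x_t)\nonumber\\
P_{t+1}&=A(V_t^{-1}+C^\top(DD^\top)^{-1}C)^{-1}A^\top+BB^\top\nonumber\\
V_{t+1}&=(P_{t+1}^{-1}-\theta_tI)^{-1}.\label{filter}
\end{align}
Here $\theta_t$ is the unique root in $(0,\sigma(P_{t+1})^{-1})$ of $\gamma(\theta_t,P_{t+1})=c$, where
\[
\gamma(\theta,P)=\tfrac12\big[\log\det(I-\theta P)+\mathrm{tr}\,(I-\theta P)^{-1}-n\big].
\]
Thus $V_t>P_t>0$ for $t\ge1$. We put
\[
\bar A_t=A-G_tC,\qquad \bar B_t=B-G_tD.
\]

We say that \emph{the filter converges} if $P_t$, $V_t$ and $\theta_t$ have limits $P>0$, $V>0$ and $\theta>0$. In that case $G_t,\bar A_t,\bar B_t$ have limits $G,\bar A,\bar B$, and we have $V>P$ and $\gamma(\theta,P)=c$. The next result comes from \cite{ZL15}, and we quote it in the form recalled in \cite[Proposition 2.1]{ZL18}.

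\begin{proposition}\label{prop:fwd}
There is a $c_{MAX}>0$ such that the filter converges for all $c\in(0,c_{MAX}]$ and all $P_0>0$.
\end{proposition}

This statement concerns only the forward sweep, and it is the standing hypothesis of \cite{ZL18}. Its only role here is to supply tolerances for which the steady-state filter exists.

On a horizon $[0,T]$, the least favorable model is \cite{LN}
\begin{equation}\label{lfm}
\xi_{t+1}=\tilde A_t\xi_t+\tilde B_t\varepsilon_t,\qquad
y_t=\tilde C_t\xi_t+\tilde D_t\varepsilon_t,
\end{equation}
where $\varepsilon_t$ is white and Gaussian with unit covariance, and
\begin{align}
\tilde A_t&=\begin{bmatrix}A&BH_t\\0&\bar A_t+\bar B_tH_t\end{bmatrix},\quad
\tilde B_t=\begin{bmatrix}B\\ \bar B_t\end{bmatrix}L_t,\nonumber\\
\tilde C_t&=\begin{bmatrix}C&DH_t\end{bmatrix},\quad \tilde D_t=DL_t,\nonumber\\
H_t&=\tilde K_t\bar B_t^\top X_{t+1}\bar A_t,\nonumber\\
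\tilde K_t&=(I-\bar B_t^\top X_{t+1}\bar B_t)^{-1}=L_tL_t^\top.\label{param}
\end{align}
We take $L_t=\tilde K_t^{1/2}$. The matrices $X_t$, $1\le t\le T$, are generated from $X_T=\theta_{T-1}I$ by
\begin{equation}\label{back}
X_t=\bar A_t^\top(X_{t+1}^{-1}-\bar B_t\bar B_t^\top)^{-1}\bar A_t+\theta_{t-1}I.
\end{equation}
The matrix denoted $\Omega_t^{-1}$ in \cite{LN,ZL18} is $X_t-\theta_{t-1}I$. We call the recursion \emph{well defined} if $X_{t+1}^{-1}>\bar B_t\bar B_t^\top$ at every step. This also ensures $\tilde K_t>0$.

When the filter converges, replacing the coefficients by their limits gives the steady-state recursion
\begin{equation}\label{steady}
X_t=\bar A^\top(X_{t+1}^{-1}-\bar B\bar B^\top)^{-1}\bar A+\theta I,\quad X_T=\theta I,
\end{equation}
whose behavior as $t\to-\infty$ is the subject of \cite{ZL18}.

\section{Convergence of the backward recursion}
\label{sec:conv}

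Let $S_t=CV_tC^\top+DD^\top$, so that $P_{t+1}=AV_tA^\top+BB^\top-G_tS_tG_t^\top$. Completing the square gives, for any gain $K$,
\begin{multline}\label{square}
(A-KC)V_t(A-KC)^\top+(B-KD)(B-KD)^\top\\
=P_{t+1}+(K-G_t)S_t(K-G_t)^\top .
\end{multline}
The choice $K=G_t$ and the last line of (\ref{filter}) yield
\begin{equation}\label{two}
\begin{aligned}
P_{t+1}&=\bar A_tV_t\bar A_t^\top+\bar B_t\bar B_t^\top,\\
\theta_tI&=P_{t+1}^{-1}-V_{t+1}^{-1}.
\end{aligned}
\end{equation}
We use the matrix inversion lemma in the following form: for $W>0$ and $U>0$,
\begin{multline}\label{mil}
(W+WM^\top UMW)^{-1}\\
=W^{-1}-M^\top(U^{-1}+MWM^\top)^{-1}M.
\end{multline}
Finally, for $t\ge1$ define
\[
\Phi_t=\bar A_tV_tP_t^{-1},\qquad Q_t=P_t^{-1}(V_t-P_t)P_t^{-1}>0.
\]

\begin{lemma}\label{lem:lin}
For every $c>0$ and $T\ge1$, recursion (\ref{back}) is well defined and its solution is
\begin{equation}\label{subst}
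X_t=(P_t+U_t^{-1})^{-1},
\end{equation}
where $U_t>0$ obeys the linear recursion
\begin{equation}\label{lyap}
U_t=\Phi_t^\top U_{t+1}\Phi_t+Q_t,\qquad U_T=Q_T.
\end{equation}
\end{lemma}

\begin{proof}
Define $X_t$ by (\ref{subst}). By (\ref{two}),
\begin{equation}\label{pos}
X_{t+1}^{-1}-\bar B_t\bar B_t^\top=U_{t+1}^{-1}+\bar A_tV_t\bar A_t^\top>0.
\end{equation}
For $t<T$, apply in turn (\ref{mil}) with $M=I$, then (\ref{lyap}), and then (\ref{mil}) with $M=\bar A_t$ together with (\ref{pos}):
\begin{align*}
P_t^{-1}-X_t&=(P_t+P_tU_tP_t)^{-1}\\
&=(V_t+V_t\bar A_t^\top U_{t+1}\bar A_tV_t)^{-1}\\
&=V_t^{-1}-\bar A_t^\top(X_{t+1}^{-1}-\bar B_t\bar B_t^\top)^{-1}\bar A_t.
\end{align*}
Since $P_t^{-1}-V_t^{-1}=\theta_{t-1}I$, this is (\ref{back}). For $t=T$ the first line reads $P_T^{-1}-X_T=V_T^{-1}$, which is the terminal condition.
\end{proof}

The proof used only (\ref{two}) and positivity, both of which hold for the limits of a convergent filter. The lemma therefore applies to (\ref{steady}) for all $t\le T$, with the constant matrices $P$, $\Phi=\bar AVP^{-1}$ and $Q=P^{-1}(V-P)P^{-1}>0$. This gives the main result.

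\begin{proposition}\label{prop:main}
Suppose that the filter converges, as it does for every $c\in(0,c_{MAX}]$. Then (\ref{steady}) is well defined, and as $t\to-\infty$ its solution is nondecreasing and converges to a matrix $X$. Moreover $\theta I\le X\le P^{-1}$, $X^{-1}>\bar B\bar B^\top$, and
\begin{equation}\label{are}
X=\bar A^\top(X^{-1}-\bar B\bar B^\top)^{-1}\bar A+\theta I.
\end{equation}
\end{proposition}

\begin{proof}
By Lemma \ref{lem:lin}, $X_t=(P+U_t^{-1})^{-1}$ with
\begin{equation}\label{sum}
U_t=\sum_{j=0}^{T-t}(\Phi^\top)^jQ\,\Phi^j.
\end{equation}
As $t\to-\infty$, $U_t$ is nondecreasing, so $U_t^{-1}$ decreases to some $E\ge0$. Hence $X_t$ increases from $\theta I$ to $X=(P+E)^{-1}\le P^{-1}$.

Equation (\ref{are}) follows by passing to the limit, once we know that
\[
X^{-1}-\bar B\bar B^\top=E+\bar AV\bar A^\top
\]
is positive definite. This is clear if $\bar A$ is invertible. Otherwise let $u\ne0$ satisfy $\bar A^\top u=0$, so that $\Phi^\top u=0$. Since $\Phi^\top$ is injective on $\mathrm{Im}\,(\Phi^\top)^n=(\ker\Phi^n)^\perp$, the vector $u$ lies outside this subspace. Thus $w^\top u=1$ for some $w\in\ker\Phi^n$. By (\ref{sum}), $w^\top U_tw$ is eventually constant, and the Cauchy-Schwarz inequality $1\le(w^\top U_tw)(u^\top U_t^{-1}u)$ gives $u^\top Eu>0$.
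\end{proof}

Since $X^{-1}>\bar B\bar B^\top$, the expressions (\ref{param}) are continuous at $X$, and we obtain the following.

\begin{corollary}\label{cor:model}
Suppose that the filter converges. Then $\Omega_t^{-1}$ and the matrices (\ref{param}), computed from $\bar A$, $\bar B$ and (\ref{steady}), converge as $t\to-\infty$. We denote their limits by $\Omega^{-1}=X-\theta I$ and $H,\tilde K,L,\tilde A,\tilde B,\tilde C,\tilde D$.
\end{corollary}

In \cite{ZL18}, convergence is obtained under the extra condition $(1-\rho^{-2})\Sigma_\rho^{-1}\ge\bar B\bar B^\top$, where $\rho>1$, $\rho\bar A$ is stable and $\Sigma_\rho=\rho^2\bar A^\top\Sigma_\rho\bar A+\theta I$. It comes there with the bound $X_t\le\Sigma_\rho$. We do not need this bound, but under that condition it follows at once: $X_T\le\Sigma_\rho$, and $X_{t+1}\le\Sigma_\rho$ implies $X_{t+1}^{-1}-\bar B\bar B^\top\ge\rho^{-2}\Sigma_\rho^{-1}$, whence $X_t\le\Sigma_\rho$.

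We turn to the stabilizing property, for which the tolerance must be restricted. As in \cite{LZ}, we bound $P$ by comparison with a fixed gain. By observability there is a gain $K$ such that $A_K=A-KC$ is nilpotent. Let $B_K=B-KD$ and
\[
\Sigma=\sum_{j=0}^{n-1}2^jA_K^jB_KB_K^\top(A_K^\top)^j\ \ge\ BB^\top.
\]
Let $b\in(0,1]$ be the largest number with $b\Sigma\le BB^\top$, and set
\[
c_0=b^2/16.
\]
This threshold depends only on the nominal model and on $K$.

\begin{lemma}\label{lem:stab}
If the filter converges and $c\le c_0$, then $\Phi$ is stable.
\end{lemma}

\begin{proof}
Let $\kappa_i\in(0,1)$ be the eigenvalues of $\theta P$ and let $\kappa$ be the largest. Expanding $\gamma$ in a power series,
\[
2c=\sum_{i=1}^n\sum_{j\ge2}\Big(1-\frac1j\Big)\kappa_i^j>\frac{\kappa^2}{2},
\]
so $\kappa<b/2\le1/2$. Also
\begin{equation}\label{VP}
V^{-1}=P^{-1}-\theta I\ge(1-\kappa)P^{-1},
\end{equation}
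and thus $V\le2P$. The limit of (\ref{square}) now gives $P\le2A_KPA_K^\top+B_KB_K^\top$, and iterating $n$ times gives $P\le\Sigma$. Hence $\kappa P<b\Sigma\le BB^\top\le\bar B\bar B^\top$. By (\ref{VP}) and (\ref{two}),
\[
\Phi P\Phi^\top=\bar AVP^{-1}V\bar A^\top\le\frac{P-\bar B\bar B^\top}{1-\kappa}<P,
\]
so $\Phi$ is stable.
\end{proof}

\begin{proposition}\label{prop:stab}
If the filter converges and $c\le c_0$, then $\bar A+\bar BH$ is similar to $\Phi$. It is therefore stable, that is, $X$ is a stabilizing solution of (\ref{are}).
\end{proposition}

\begin{proof}
By Lemma \ref{lem:stab}, the sums (\ref{sum}) converge to the solution $U>0$ of $U=\Phi^\top U\Phi+Q$, and $X^{-1}=P+U^{-1}$. The matrix $\Lambda=X^{-1}U=I+PU$ is invertible, and
\begin{align*}
(I-\bar B\bar B^\top X)\Lambda\Phi&=(U^{-1}+\bar AV\bar A^\top)U\Phi\\
&=\bar A(V+V\bar A^\top U\bar AV)P^{-1}\\
&=\bar A(P+PUP)P^{-1}=\bar A\Lambda.
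\end{align*}
By (\ref{param}), $\bar A+\bar BH=(I-\bar B\bar B^\top X)^{-1}\bar A$, which thus equals $\Lambda\Phi\Lambda^{-1}$.
\end{proof}

The transpose of $\bar A+\bar BH$ is the matrix written $\bar A^\top-J\bar B^\top$ in \cite{ZL18}. We have thus recovered Propositions 3.4 and 3.5 and Corollary 3.2 of that paper, without its Assumption 1.

In \cite{ZL18}, the behavior of (\ref{back}) in the interior of a long horizon is identified with that of (\ref{steady}) without a separate argument. For small tolerances the linear recursion justifies this step as well.

\begin{proposition}\label{prop:tv}
Suppose that the filter converges and $c\le c_0$, and let $0<\alpha<\beta<1$. As $T\to\infty$, the solution of (\ref{back}) tends to $X$, and the matrices (\ref{param}) tend to the limits in Corollary \ref{cor:model}, uniformly for $t\in[\alpha T,\beta T]$.
\end{proposition}

\begin{proof}
With $U$ as above, (\ref{lyap}) gives
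\[
U_t-U=\Phi_t^\top(U_{t+1}-U)\Phi_t+\Delta_t,
\]
where $\Delta_t=\Phi_t^\top U\Phi_t+Q_t-U$ does not depend on $T$ and tends to zero. The linear map $Z\mapsto\Phi^\top Z\Phi$ has spectral radius less than one, so it is a strict contraction in some norm. Since $\Phi_t\to\Phi$, there are $r<1$ and $t_0$ such that $\|\Phi_t^\top Z\Phi_t\|\le r\|Z\|$ for all $Z$ and all $t\ge t_0$. Hence, for $t_0\le t\le T$,
\[
\|U_t-U\|\le r^{T-t}\|Q_T-U\|+\frac1{1-r}\sup_{s\ge t}\|\Delta_s\|.
\]
As $Q_T$ is bounded, the right side tends to zero uniformly on $[\alpha T,\beta T]$. The claims follow from (\ref{subst}) and (\ref{param}) by continuity.
\end{proof}

\section{Performance analysis}
\label{sec:perf}

The performance result of \cite{ZL18} now follows as it does there. Apply a filter
\[
\hat x'_{t+1}=A\hat x'_t+G'_t(y_t-C\hat x'_t),\qquad \hat x_0'=0,
\]
to the constant model $(\tilde A,\tilde B,\tilde C,\tilde D)$. Stack its prediction error on that of the robust filter to form $\mathbf e_t$. According to \cite{LN}, $\mathbf e_{t+1}=F_t\mathbf e_t+M_t\varepsilon_t$ with
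\[
F_t=\tilde A-\begin{bmatrix}G'_t\\0\end{bmatrix}\tilde C,\qquad
M_t=\tilde B-\begin{bmatrix}G'_t\\0\end{bmatrix}\tilde D.
\]
So $\mathbf e_t$ has zero mean, and its covariance satisfies $\Pi_{t+1}=F_t\Pi_tF_t^\top+M_tM_t^\top$.

\begin{proposition}\label{prop:perf}
Suppose that the robust filter converges, that $c\le c_0$, and that $G'_t\to G'$ with $A-G'C$ stable. Let $F$ and $M$ be the limits of $F_t$ and $M_t$. Then $\Pi_t$ converges to the unique solution of $\Pi=F\Pi F^\top+MM^\top$. In particular, the error variance is bounded.
\end{proposition}

\begin{proof}
The matrix $F$ is block triangular with diagonal blocks $A-G'C$ and $\bar A+\bar BH$, so it is stable by Proposition \ref{prop:stab}. Choose a norm as in the proof of Proposition \ref{prop:tv}, now for the map $Z\mapsto FZF^\top$. For large $t$ we get $\|\Pi_{t+1}-\Pi\|\le r\|\Pi_t-\Pi\|+\delta_t$ with $r<1$ and $\delta_t\to0$. Hence $\Pi_t\to\Pi$.
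\end{proof}

\section{Example}
\label{sec:ex}

The following scalar case can be solved exactly. Let
\[
A=\tfrac34,\quad B=[\,\tfrac14\ \ 0\,],\quad C=1,\quad D=[\,0\ \ 1\,],
\]
and $c=(1-\log2)/2$. Then $\theta_tP_{t+1}=1/2$, so for $t\ge1$ we have $V_t=2P_t$ and
\[
P_{t+1}=\frac{9P_t}{8(1+2P_t)}+\frac1{16}.
\]
This map is increasing, concave, bounded and positive at zero, so the filter converges from every $P_0>0$. The limits are $P=1/4$, $V=1/2$, $\theta=2$, $\bar A=1/2$ and $\bar B\bar B^\top=1/8$. Thus $\Phi=1$ and $Q=4$, and the solution of (\ref{steady}) is
\[
X_{T-k}=\frac{4(k+1)}{k+2}.
\]
It increases to $X=4=P^{-1}$, so the upper bound in Proposition \ref{prop:main} is attained. However,
\[
\bar A+\bar BH=(1-\tfrac48)^{-1}\cdot\tfrac12=1.
\]
The limit is not stabilizing, and under the limiting model the error of the robust filter is a random walk. Some restriction beyond convergence of the filter is therefore necessary in Propositions \ref{prop:stab} and \ref{prop:perf}.

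\section{Conclusion}
\label{sec:conc}

The substitution $X_t^{-1}=P_t+U_t^{-1}$ turns the backward recursion of the least favorable model into a Lyapunov recursion. As a result the recursion is well defined for every tolerance, and its steady-state version converges whenever the robust filter does. If in addition $c\le c_0$, the limit is stabilizing and describes the least favorable model in the interior of a long horizon. We have not tried to make the threshold $c_0$ sharp.

\end{document}
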